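# The Limits of Oracle Equivalence for Sequential Synthetic Difference in Differences

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sequential Synthetic Difference-in-Differences (Sequential SDiD) is known to match an oracle regression that observes the interactive fixed effects. This requires factors above the noise level $n^{-1/2}$ and an oracle variance of order $1/n$ for every effect the algorithm imputes. We determine what survives when the variance is restricted only for the effect of interest. The setting is a Gaussian panel of fixed size, with equal cohorts and enough control cohorts and pre-periods. If the oracle standard error is at most $Sn^{-1/2}$, with $S$ large, the minimax error has order $Sn^{-1/2}$ on impact. From horizon three onward it has order $S^{3/2}n^{-1/2}$, however strong the factors are in the blocks the algorithm uses. With bounded interactive effects and bounded $S$, the factor strength that guarantees oracle equivalence at positive horizons is exactly $n^{-1/4}$: suitably tuned Sequential SDiD succeeds above it, and no estimator succeeds uniformly at it. Below this threshold, we give an example in which the oracle is $\sqrt n$-consistent and Sequential SDiD diverges with probability bounded away from zero.

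**Keywords:** staggered adoption, synthetic control, interactive fixed effects, minimax lower bounds, weak factors.

**JEL Codes:** C13, C23, C38.

## 1 Introduction

In an event study with staggered adoption, the comparison group shrinks as the horizon grows. Sequential imputation responds by filling in the untreated outcomes of later adopters and continuing to use them as controls. Arkhangelsky and Samkov (2024), henceforth AS, apply this idea to the estimator of Arkhangelsky et al. (2021). They show that the resulting Sequential SDiD estimator is first-order equivalent to an oracle OLS regression on the true factors and loadings. The factors need only be stronger than the noise.

Their theorem also requires the oracle to be precise for every intermediate effect that the algorithm estimates. A researcher who wants one long-run effect has no direct interest in these other effects. We therefore ask: if the oracle estimates a given effect well, how well can a feasible procedure estimate it? We work in the Gaussian, equal-cohort case of their model, with a panel of fixed size, and obtain three results.

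First, we find the minimax price of not knowing the factors. Let the oracle standard error for the target be at most $Sn^{-1/2}$. With at least four control cohorts and four pre-periods, and $S$ above a constant, the best worst-case error has the following order in units of $n^{-1/2}$.

| Horizon | Unrestricted factor strength | Factors well above the noise |
|---|---|---|
| $k=0$ | $S$ | $S$ |
| $k=1,2$ | $S^{3/2}$ | $S$ |
| $k\ge3$ | $S^{3/2}$ | $S^{3/2}$ |

Strength is measured as in AS, on the blocks from which their weights are computed. The lower bound for $k\ge3$ holds at every level of strength and uses three factors. A new estimator attains $S^{3/2}$ without knowing $S$ or the number of factors.

Second, we find how far the equivalence theorem extends. With bounded interactive effects and bounded $S$, Sequential SDiD, tuned as in AS, matches the oracle whenever the factor strength is of larger order than $n^{-1/4}$. At strength $n^{-1/4}$ and any positive horizon, no estimator does so in all models. The weaker requirement $n^{-1/2}$ in AS thus depends on their restrictions on the intermediate effects.

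Third, below $n^{-1/4}$ imputation errors can cascade. In our example the target cohort has no exposure to any factor, and the strength and tuning conditions of AS hold at every step. Yet, with probability bounded away from zero, the error of Sequential SDiD gains a positive power of $n$ per horizon.

These results relate to several literatures. Yan and Wainwright (2024) attain an oracle bound under staggered adoption when the factors are well conditioned and well above the noise in the block of controls and pre-periods. Bordino, Berrett and Klopp (2026) derive local minimax bounds for multilayer staggered panels. Our lower bounds exceed the oracle's own worst-case risk by an unbounded factor, and they arise where that block is uninformative. Zhu (2019) and Armstrong, Weidner and Zeleneev (2022) study the cost of factors at the noise level in large panels. Ours persists in a fixed panel in which every factor is easy to detect. Imbens, Kallus and Mao (2021) and Callaway and Tsyawo (2023) give short-panel estimators under rank conditions.

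On error propagation, Eslami (2026) gives a conditional upper bound for donor weights linked across horizons. Hendrickx, Olshevsky and Saligrama (2020) show that errors can grow exponentially in rank-one completion. In our example the growth occurs for a target whose oracle weights are bounded.

The analysis has two limitations. Constants depend on the panel dimensions, and we study a single cohort-horizon effect instead of an average over cohorts. Nothing here contradicts the theorem of AS.

Section 2 describes the model and estimators, Section 3 states the results, and Section 4 concludes. Proofs are in the Appendix.

**Notation.** The norm $\|\cdot\|$ is Euclidean or Frobenius, $\|\cdot\|_{op}$ is the operator norm, and $\sigma_i(X)$ is the $i$-th largest singular value. A *contrast* is a vector whose entries sum to zero. We write $a\lesssim b$ if $a\le Cb$, $a\sim b$ if also $b\lesssim a$, and $a\ll b$ if $a/b\to0$. Constants depend only on the panel dimensions and on bounds assumed in the statement at hand.

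## 2 Methodology

### 2.1 Setup

Fix a target cohort and a horizon $k\ge0$, and count time from that cohort's adoption date. Cohort $j\in\{0,\dots,k\}$ adopts in period $j$. There are $J$ *control cohorts* $c_0,c_1,\dots$, which adopt after period $k$ or never, and which count as $j>k$. We observe $P$ *pre-periods* $p_0,p_1,\dots$, which count as $t<0$, and periods $0,\dots,k$. Cell $(j,t)$ is treated if $j\le t$. The cohort averages satisfy

$$
Y_{jt}=M_{jt}+\mathbf 1\{j\le t\}\tau_{jt}+E_{jt},\qquad M_{jt}=\alpha_j+\beta_t+\theta_j^\top\psi_t, \tag{2.1}
$$

with $\theta_j,\psi_t\in\mathbb R^r$ and $r\ge1$. The effects $\tau_{jt}$ are unrestricted, and the target is $\tau=\tau_{0k}$. The dimensions $(J,P,k)$ are fixed.

**Assumption 2.1 (Errors).** Cohorts have equal size, and the $E_{jt}$ are independent $N(0,1/n)$.

**Assumption 2.2 (Affine hull).** The loadings of the control cohorts affinely span $\mathbb R^r$, and so do the factors of the pre-periods.

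The first assumption is a case in which the Gauss–Markov efficiency result of AS applies. The second is their identification condition. Our lower bounds also hold with unit-level data, because cohort means are sufficient when units in a cohort share parameters and have i.i.d. Gaussian errors of known variance.

For a rectangle $R$ of cells, let $\sigma_i(X;R)$ be the $i$-th singular value of $X$ restricted to $R$, after removing row and column means. Define

$$
R_l=\{j>l\}\times\{t<l\},\qquad \tilde\sigma=\min_{0\le l\le k}\sigma_r(M;R_l),\qquad \sigma_c=\sigma_r\big(M;\{j>k\}\times\{t<0\}\big).
$$

These singular values can only increase when the rectangle grows. Hence $\tilde\sigma$ is the smallest of the factor strengths used by AS, and $\sigma_c\le\tilde\sigma$.

### 2.2 Estimators

The oracle regresses $Y$ on cohort and period dummies, their interactions with $\psi_t$ and $\theta_j$ respectively, and one dummy per treated cell. Write its estimate of $\tau$ as $\hat\tau^{OLS}=\langle W,Y\rangle$, and set $S=\|W\|$. Its standard error is $Sn^{-1/2}$.

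Sequential SDiD visits the treated cells in increasing order of $t-j$. We run it on all of them, so a treated outcome is always imputed before it is used as a control. At cell $(j,t)$, let $X$ be the current panel on cohorts $>j$ and periods $<t$. Let $x$ be row $j$ on those periods, and $y$ be column $t$ on those cohorts. The weights $\hat\omega$ and $\hat\lambda$ each sum to one and minimize, with free intercepts,

$$
\|X^\top\omega+\omega_0\mathbf 1-x\|^2+\frac{\eta^2}{\pi}\|\omega\|^2,\qquad \|X\lambda+\lambda_0\mathbf 1-y\|^2+\eta^2\|\lambda\|^2,
$$

where $\pi$ is the common cohort share. The cell is replaced by $\hat\omega^\top y+x^\top\hat\lambda-\hat\omega^\top X\hat\lambda$. If $\hat Y$ is the completed panel, then $\hat\tau^{SSDiD}=Y_{0k}-\hat Y_{0k}$.

The equivalence theorem of AS (their Theorem 3.1) gives $\hat\tau^{SSDiD}=\hat\tau^{OLS}+o_p(n^{-1/2})$. It assumes that the oracle variance is $O(1/n)$ at every treated cell, that $\tilde\sigma\gg n^{-1/2}$, and that

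$$
n^{-1/2}\ll\eta\ll(n^{-1/2}\tilde\sigma^3)^{1/4}. \tag{2.2}
$$

We now introduce an estimator that imputes no intermediate cell. A *unit path* $\mathbf u=(u_0,\dots,u_k)$ is a sequence of contrasts over cohorts with $u_l(0)=1$ and $u_l(j)=0$ for $1\le j\le l$. Thus $u_l$ compares the target cohort with cohorts still untreated at date $l$. A *time path* $\mathbf v=(v_0,\dots,v_k)$ is a sequence of contrasts over periods with $v_l(k)=1$ and $v_l(t)=0$ for $l\le t<k$. With $u_{-1}=0$ and $v_{k+1}=0$, set

$$
W(\mathbf u,\mathbf v)=\sum_{l=0}^k(u_l-u_{l-1})v_l^\top=\sum_{l=0}^ku_l(v_l-v_{l+1})^\top. \tag{2.3}
$$

The imbalance $I_l(\mathbf u)$ is the norm of $(u_l-u_{l-1})^\top Y$, restricted to $t<l$ and demeaned. Similarly, $I_l(\mathbf v)$ is the norm of $Y(v_l-v_{l+1})$, restricted to $j>l$ and demeaned. Both involve only untreated cells.

> **Algorithm 1: Path balancing**
>
> *Data:* $Y$ and a noise bound $\delta>0$.
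>
> 1. Define the costs $a_l(\mathbf u)=\|u_l\|+I_l(\mathbf u)/\delta$ and $b_l(\mathbf v)=\|v_l\|+I_l(\mathbf v)/\delta$.
> 2. Choose paths $(\hat{\mathbf u},\hat{\mathbf v})$ that minimize $\max_{l\le m}a_l(\mathbf u)\,b_m(\mathbf v)$.
> 3. Return $\hat\tau^{PB}=\langle W(\hat{\mathbf u},\hat{\mathbf v}),Y\rangle$.

All costs are at least one, so the objective is coercive and a minimizer exists. Balancing each weight vector against its predecessor, and the telescoping form (2.3), are ideas from dynamic covariate balancing (Viviano and Bradic, 2021). The joint criterion in Step 2 is specific to our problem.

## 3 Theoretical Analysis

We first express the oracle through paths. We then compare it with arbitrary feasible estimators, and finally with Sequential SDiD.

### 3.1 Sequential OLS

Let $\mathcal U$ be the space of contrasts with $\sum_ju(j)\theta_j=0$, and $\mathcal V$ the space of contrasts with $\sum_tv(t)\psi_t=0$. The *oracle paths* take $u_l\in\mathcal U$ and $v_l\in\mathcal V$ of minimum norm subject to the path restrictions. Put $A_l=\|u_l\|$, $B_l=\|v_l\|$ and $A_{-1}=0$. Then $A_l$ is nondecreasing and $B_l$ is nonincreasing.

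**Proposition 3.1.** *Under Assumption 2.2, the oracle paths satisfy $W=W(\mathbf u,\mathbf v)$, and*

$$
S^2=\sum_{l=0}^k(A_l^2-A_{l-1}^2)B_l^2,\qquad \max_lA_lB_l\le S\le\sqrt{k+1}\,\max_lA_lB_l. \tag{3.1}
$$

This puts the sequential representation of AS in closed form. It shows that the oracle is imprecise to the extent that unit weights and time weights are large *at the same date*.

### 3.2 Feasible estimators vs. Sequential OLS

**Proposition 3.2.** *Under Assumption 2.2, on the event $\|E\|\le\delta$,*

$$
|\hat\tau^{PB}-\tau|\lesssim\delta S\quad\text{if }k=0,\qquad |\hat\tau^{PB}-\tau|\lesssim\delta S^{3/2}\quad\text{if }k\ge1.
$$

The bound is deterministic and places no condition on factor strength. To show that its exponent is optimal, let $\mathcal C(\bar S,\kappa)$ contain all models that satisfy Assumption 2.2, $S\le\bar S$ and $\sqrt n\,\tilde\sigma\ge\kappa$. Define the minimax error

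$$
\mathcal H(\bar S,\kappa)=\inf\Big\{h:\ \sup_{\mathcal C(\bar S,\kappa)}\mathbb P\big(\sqrt n\,|\hat\tau-\tau|>h\big)\le0.05\text{ for some estimator }\hat\tau\Big\}.
$$

This is also the smallest scaled half-length of a fixed-length 95% confidence interval.

**Theorem 3.1.** *Suppose Assumption 2.1 holds and $J,P\ge4$. There are constants $S_0$ and $\kappa_0$ such that, uniformly over $n$, $\kappa$ and $\bar S\ge S_0$:*

1. *If $k=0$, then $\mathcal H(\bar S,\kappa)\sim\bar S$ for all $\kappa\ge0$.*
2. *If $k\in\{1,2\}$, then $\mathcal H(\bar S,0)\sim\bar S^{3/2}$, and $\mathcal H(\bar S,\kappa)\sim\bar S$ for all $\kappa\ge\kappa_0$.*
3. *If $k\ge3$, then $\mathcal H(\bar S,\kappa)\sim\bar S^{3/2}$ for all $\kappa\ge0$. The lower bound holds even when it is known that $r=3$.*

The lower bound offers two explanations of the same data. In the first, unit and time weights of size $\sqrt S$ work at every date. In the second, unit weights are small early and of size $S$ late, while time weights follow the opposite pattern. By (3.1), each oracle has error at most of order $S$. A researcher who cannot tell them apart pays for the unit weights of one times the time weights of the other, which is $S^{3/2}$.

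**Corollary 3.1.** *Suppose Assumption 2.1 holds, $J,P\ge4$ and $k\ge3$. Each of the following holds for some pair of sequences of three-factor models that satisfy Assumption 2.2 and have $\max_{j,t}|\theta_j^\top\psi_t|$ bounded in $n$.*

1. *For a given $\bar S\ge S_0$, both have $S\le\bar S$ and $\tilde\sigma\gtrsim n^{-1/4}$. For each $n$, every estimator has mean squared error at least a constant times $\bar S$ times that of the oracle in one of the two models.*
2. *The oracle error is $O_p(n^{-1/6})$ in both, and no estimator is consistent in both.*

The exponent $1/6$ is sharp. If $Sn^{-1/2}\ll n^{-1/6}$, Proposition 3.2 gives consistency for any $\delta$ with $n^{-1/2}\ll\delta\ll S^{-3/2}$.

One could instead keep the variance bound at every cell and drop the strength condition. A polynomial price remains at each positive horizon.

**Proposition 3.3.** *Suppose Assumption 2.1 holds, $J,P\ge2k+3$, and $\bar S$ exceeds a constant. Consider the models satisfying Assumption 2.2 in which the oracle standard error is at most $\bar Sn^{-1/2}$ at every treated cell. The minimax error over this class is $\gtrsim\bar S^{3/2-1/(k+2)}$.*

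Proposition 3.2 bounds the exponent for this class by $3/2$, so the exponent tends to $3/2$ with the horizon. We do not determine its exact value at a fixed $k\ge1$.

### 3.3 Sequential SDiD vs. Sequential OLS

We now consider sequences of models with $r$ fixed and $n\to\infty$.

**Theorem 3.2.** *Suppose Assumptions 2.1 and 2.2 hold.*

1. *If $S\lesssim1$, $\sigma_c\gg n^{-1/2}$ and $\eta$ satisfies (2.2), then $\hat\tau^{SSDiD}=\hat\tau^{OLS}+o_p(n^{-1/2})$.*
2. *If $\max_{j,t}|\theta_j^\top\psi_t|\lesssim1$, then $\sigma_c\gtrsim\tilde\sigma^2$. The condition on $\sigma_c$ in part 1 then follows from $\tilde\sigma\gg n^{-1/4}$.*
3. *For each $k\ge1$ there are two sequences of one-factor models with $|\theta_j\psi_t|\le1$, $S\lesssim1$ and $\tilde\sigma\sim n^{-1/4}$, such that no estimator equals $\hat\tau^{OLS}+o_p(n^{-1/2})$ in both.*

Within our setting, part 1 contains the theorem of AS. Indeed, bounded oracle weights at all cells $(j,k)$ make every loading a bounded affine combination of control loadings, which gives $\sigma_c\gtrsim\tilde\sigma$.

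Below the threshold, Sequential SDiD can lose much more than efficiency. Let $J,P\ge k+1$ and $r=k$, and let $e_1,\dots,e_k$ be the standard basis. Consider

$$
\theta_i=e_i,\qquad\theta_{c_i}=\sigma e_i,\qquad\psi_{i-1}=e_i,\qquad\psi_{p_i}=\sigma e_i\qquad(i=1,\dots,k), \tag{3.2}
$$

with all other loadings, factors and fixed effects equal to zero. Each later adopter has a transitory shock in the period before it adopts, as in Ashenfelter (1978). The target cohort and the target period are unaffected.

**Theorem 3.3.** *Suppose Assumption 2.1 holds, $k\ge1$, and $n^{-1/2}\ll\sigma\ll n^{-1/4}$. Model (3.2) satisfies Assumption 2.2, with $S\lesssim1$ and $\tilde\sigma\sim\sigma$. For every $\eta$ satisfying (2.2),*

$$
\liminf_{n\to\infty}\ \mathbb P\left(|\hat\tau^{SSDiD}-\tau|\ge\frac1{2\sqrt n}\Big(\frac1{\sqrt n\,\sigma^2}\Big)^{k}\right)>0.
$$

For example, take $\sigma=n^{-1/3}$. The rule $\eta^2\propto n^{-0.9}$ recommended by AS satisfies (2.2), and the lower bound is $n^{(k-3)/6}/2$. Sequential SDiD is inconsistent at horizon three and is not bounded in probability from horizon four onward. In the same model, path balancing with $\delta$ a large multiple of $n^{-1/2}$ has error $O(n^{-1/2})$ with probability at least 0.95.

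**Remark 3.1.** The proof uses only that the completed panel is close to a $k$-factor model. The conclusion therefore also holds for least-squares imputation with the correct number of factors.

## 4 Conclusion

In the fixed Gaussian panel studied here, a precise oracle for one dynamic effect does not guarantee a comparably precise feasible estimator. From horizon three onward, the minimax error grows as the $3/2$ power of the scaled oracle standard error, at every factor strength. With bounded interactive effects, the equivalence theorem for Sequential SDiD extends to a variance bound on the target alone when the strength exceeds $n^{-1/4}$. At positive horizons no estimator improves this threshold.

## Appendix A: Proofs

### A.1 OLS

**Proof of Proposition 3.1.**

*Step 1.* For any paths, $W(\mathbf u,\mathbf v)$ equals one at $(0,k)$ and zero at the other treated cells. In row $0$ the entry is $v_0(t)$, and in column $k$ it is $u_k(j)$. For $1\le j\le t<k$, the difference $u_l(j)-u_{l-1}(j)$ vanishes unless $l\le j$, and in that case $v_l(t)=0$.

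*Step 2.* By the Gauss–Markov theorem, $W$ is the minimum-norm element of $\mathcal U\otimes\mathcal V$ with these treated entries. We use the recursive residuals of Brown, Durbin and Evans (1975).

For $0\le j\le k$, let $\bar u_j\in\mathcal U$ be a unit vector supported on cohorts $\ge j$ and orthogonal to all elements of $\mathcal U$ supported on cohorts $>j$. By Assumption 2.2 it exists and $\bar u_j(j)\ne0$. Define $\bar v_t\in\mathcal V$, supported on periods $\le t$, in the same way. Complete these to orthonormal bases with vectors supported on the controls and on the pre-periods.

Among products of basis vectors, only $\bar u_j\bar v_t^\top$ with $j\le t$ have nonzero treated entries. The map from their coefficients to the treated entries is triangular and invertible. So $W$ is the unique combination of these products that has the required treated entries.

The same triangular argument gives $u_l=\sum_{j\le l}q_j\bar u_j$ and $v_l=\sum_{t\ge l}h_t\bar v_t$, with coefficients that do not depend on $l$. By Step 1,

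$$
W=W(\mathbf u,\mathbf v)=\sum_{j\le t}q_jh_t\,\bar u_j\bar v_t^\top. \tag{A.1}
$$

Hence $S^2=\sum_{j\le t}q_j^2h_t^2$, while $A_l^2=\sum_{j\le l}q_j^2$ and $B_l^2=\sum_{t\ge l}h_t^2$. This gives (3.1). ∎

### A.2 Upper bounds

Take two pairs of paths, with estimates $f=\langle W(\mathbf u,\mathbf v),Y\rangle$ and $f'=\langle W(\mathbf u',\mathbf v'),Y\rangle$. By (2.3),

$$
f'-f=\sum_l(u'_l-u'_{l-1})^\top Y(v'_l-v_l)+\sum_l(u'_l-u_l)^\top Y(v_l-v_{l+1}).
$$

The contrast $v'_l-v_l$ is supported on $t<l$, and the contrast $u'_l-u_l$ on $j>l$. Therefore

$$
|f'-f|\le\sum_l\Big(I_l(\mathbf u')\|v'_l-v_l\|+I_l(\mathbf v)\|u'_l-u_l\|\Big). \tag{A.2}
$$

Let $a_l,b_l$ and $a'_l,b'_l$ be the costs of the two pairs. Applying (A.2) in both directions gives

$$
|f'-f|\lesssim\delta\Big(\max_la_lb_l+\max_la'_lb'_l+\min\big\{\max_la'_lb_l,\ \max_ma_mb'_m\big\}\Big). \tag{A.3}
$$

**Proof of Proposition 3.2.** Let $(\mathbf u,\mathbf v)$ be the oracle paths and $(\mathbf u',\mathbf v')$ the minimizer in Algorithm 1. We have $u_l-u_{l-1}=q_l\bar u_l$ with $|q_l|\le A_l$, and $\bar u_l^\top M$ is constant over periods. So $a_l\le2A_l$, and likewise $b_l\le2B_l$.

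By (3.1) and monotonicity, $a_lb_m\le4S$ for $l\le m$. By optimality, $a'_lb'_m\le4S$ for $l\le m$. All costs are at least one, so each is at most $4S$. For any $l$ and $m$,

$$
(a'_lb_l)(a_mb'_m)=(a'_lb'_m)(a_mb_l).
$$

If $l\le m$, the first factor on the right is at most $4S$. If $m\le l$, the second is. The remaining factor is at most $16S^2$. The minimum in (A.3) is thus at most $8S^{3/2}$, and at most $4S$ when $k=0$. Finally, $|\hat\tau^{OLS}-\tau|=|\langle W,E\rangle|\le S\delta$. ∎

**Upper bounds in Theorem 3.1.** Choose $\delta\sim n^{-1/2}$ with $\mathbb P(\|E\|\le\delta)\ge0.95$, and work on this event. Proposition 3.2 covers every case except $k\in\{1,2\}$ with $\kappa\ge\kappa_0$. For that case set $\kappa_0=2\sqrt n\,\delta$.

Choose any $M'$ in the class that lies within $\delta$ of $Y$ on the untreated cells; the true $M$ qualifies. Report the oracle estimate associated with $M'$. As above, its paths have costs at most $2A'_l$ and $2B'_l$.

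We claim that $A'_0\le2A_0$. Demeaned over the pre-periods, $u_0^\top M'$ has norm at most $2\delta A_0$. It lies in the row space of the doubly demeaned restriction of $M'$ to $R_0$, whose nonzero singular values are at least $2\delta$. So there is a contrast $w$ on $j>0$, with $\|w\|\le A_0$, such that $(u_0+w)^\top M'$ is constant over the pre-periods. Assumption 2.2 gives $u_0+w\in\mathcal U'$, which proves the claim.

By symmetry $A_0\le2A'_0$. The same argument on $R_k$ shows that $B_k$ and $B'_k$ agree within a factor of two. Hence $A'_lB_l\le2\bar S$ and $A_lB'_l\le2\bar S$ for $l\in\{0,k\}$.

At most one index remains. There $(A'_lB_l)(A_lB'_l)\le\bar S^2$, so one of the two products is at most $\bar S$. The minimum in (A.3) is therefore $\lesssim\bar S$. ∎

### A.3 Lower bounds

We use Le Cam's two-point method and write matrices in units of $n^{-1/2}$. Suppose $M$ and $M'$ differ by at most $2$ in norm on the untreated cells. Choose the treatment effects so that the means of all treated cells agree. The targets then differ by $D=|M_{0k}-M'_{0k}|$, and the total variation distance is at most $2\Phi(1)-1<0.7$. Any estimator errs by at least $D/2$ with probability above $0.15$ in one of the models. If both belong to the class, then $\mathcal H\ge D/2$.

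In every example the fixed effects are zero and $(\theta,\psi)$ is a rank factorization of $M$. Rows and columns not mentioned are zero, and these include $c_0$ and $p_0$. We use three facts.

- **(F1)** Assumption 2.2 holds if the block of controls and pre-periods has the same rank as $M$.
- **(F2)** If row $0$ is a linear combination of rows $j>l$ with coefficients bounded by $x$, then $A_l\lesssim1+x$. To see this, add a weight on $c_0$ to obtain a contrast. The same holds for column $k$ and $B_l$.
- **(F3)** If $R_l$ contains an invertible $r\times r$ submatrix $K$, then $\sigma_r(M;R_l)\ge\sigma_r(K)/(r+1)$. Indeed, $K$ is obtained from the demeaned block by differencing against $c_0$ and $p_0$, and each differencing map has operator norm $\sqrt{r+1}$.

**Lower bounds in Theorem 3.1.** Let $s\ge2$ and $g\ge\max(1,8\kappa)$. Each model below has $S\lesssim s^2$, so we can choose $s^2\sim\bar S$ with $S\le\bar S$.

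*The bound $\bar S$.* Take $r=1$, $\theta_0=s^2$, $\theta_{c_1}=1$, $\psi_{p_1}=g$, and $\psi_k\in\{0,1\}$. The two models differ by one in a single untreated cell, and $D=s^2$. By (F1)–(F3) and (3.1), both belong to the class.

*The bound $\bar S^{3/2}$ for $k\ge1$ and $\kappa=0$.* Use rows $(0,k,c_1,c_2)$ and columns $(k,0,p_1,p_2)$. With $w^2=s^3-s^2$, let $M=xx^\top+yy^\top$ and $M'=zz^\top$, where

$$
x=(s,s,1,0)^\top,\qquad y=(0,w,0,1/w)^\top,\qquad z=(s^{3/2},s^{3/2},s^{-1/2},0)^\top.
$$

The untreated entries differ only at $(c_1,p_1)$, $(c_2,p_2)$, $(k,p_2)$ and $(c_2,0)$, each by at most one. Also $D=s^3-s^2$, and (F1) applies to both matrices.

In $M$, row $0$ is $s$ times row $c_1$, and symmetrically for columns. So $A_l,B_l\lesssim s$. In $M'$, row $0$ equals row $k$ and also equals $s^2$ times row $c_1$. So $A'_l\lesssim1$ for $l<k$ and $A'_k\lesssim s^2$. Symmetrically, $B'_l\lesssim1$ for $l\ge1$ and $B'_0\lesssim s^2$. Both models have $S\lesssim s^2$.

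*The bound $\bar S^{3/2}$ for $k\ge3$ and any $\kappa$.* Use rows $(0,1,2,k,c_1,c_2,c_3)$ and columns $(k,2,1,0,p_1,p_2,p_3)$. Treated cells are in brackets:

$$
M=\begin{pmatrix}
{[0]}&[0]&[0]&[sg]&0&s&1\\
{[0]}&[0]&[0]&sg^2&0&sg&g\\
{[0]}&[0]&s^3g^2&0&0&sg&0\\
{[sg]}&sg^2&0&0&g&0&0\\
0&0&0&g&0&1&1/s\\
s&sg&sg&0&1&1/s&0\\
1&g&0&0&1/s&0&0
\end{pmatrix},
$$

$$
M'=\begin{pmatrix}
{[s^3]}&[s^3g]&[s^3g]&[0]&0&s&0\\
{[s^3g]}&[s^3g^2]&[s^3g^2]&sg^2&0&sg&g\\
{[s^3g]}&[s^3g^2]&s^3g^2&0&0&sg&0\\
{[0]}&sg^2&0&0&g&0&0\\
0&0&0&g&0&0&1/s\\
s&sg&sg&0&0&1/s&0\\
0&g&0&0&1/s&0&0
\end{pmatrix}.
$$

Both matrices are symmetric. They differ in four untreated cells, each by one, and $D=s^3$. Their rows satisfy

$$
M_0=\frac{M_1}g,\qquad M_{c_1}=\frac{M_1}{sg},\qquad M_{c_2}=\frac{M_2}{s^2g}+\frac{M_k}g,\qquad M_{c_3}=\frac{M_k}{sg},
$$

$$
M'_0=\frac{M'_2}g,\qquad M'_{c_1}=\frac{M'_1-M'_2}{sg},\qquad M'_{c_2}=\frac{M'_2}{s^2g},\qquad M'_{c_3}=\frac{M'_k}{sg}.
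$$

The lower right $3\times3$ blocks are invertible. So both matrices have rank three and satisfy Assumption 2.2.

Next we bound the oracle errors. Since $M_0=sM_{c_1}$, symmetry gives $A_l,B_l\lesssim s$. Since $M'_0=M'_2/g=s^2M'_{c_2}$, we have $A'_l\lesssim1$ for $l\le1$ and $A'_l\lesssim s^2$ for all $l$. By symmetry, the period-$k$ column of $M'$ is $1/g$ times the period-$1$ column and $s^2$ times column $p_2$. So $B'_l\lesssim1$ for $l\ge2$ and $B'_l\lesssim s^2$ for all $l$. Both models have $S\lesssim s^2$.

It remains to check factor strength. The submatrices on $(1,2,k)\times(p_1,p_2,p_3)\subset R_0$ and on $(2,k,c_1)\times(0,p_1,p_2)\subset R_1$ are

$$
\begin{pmatrix}0&sg&g\\0&sg&0\\g&0&0\end{pmatrix}\qquad\text{and}\qquad\begin{pmatrix}0&0&sg\\0&g&0\\g&0&*\end{pmatrix},\qquad *\in\{0,1\}.
$$

Each inverse has four nonzero entries, all at most $1/g$ in absolute value. So each smallest singular value is at least $g/2$. The transpose of the second submatrix occurs in $R_2$, and the transpose of the first occurs in every $R_l$ with $l\ge3$. By (F3), $\sqrt n\,\tilde\sigma\ge g/8\ge\kappa$. ∎

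**Proof of Corollary 3.1.** In the original units, the largest entry of the last pair is $n^{-1/2}s^3g^2$. For part 1, take $g=n^{1/4}$. The oracle has mean squared error at most $\bar S^2/n$, and the two-point bound gives $\gtrsim\bar S^3/n$ for any estimator. For part 2, take $g=1$ and $s=n^{1/6}$. Then $Sn^{-1/2}\lesssim n^{-1/6}$ and the targets differ by one. ∎

**Proof of Proposition 3.3.** Let $\gamma^{k+2}=s^2$. Let $G$ be upper triangular with $G_{jt}=\gamma^{t-j+1}$ for $0\le j\le t\le k$. Use row blocks consisting of the treated cohorts and two groups of $k+1$ controls. Use column blocks consisting of periods $0,\dots,k$ and two groups of $k+1$ pre-periods. Take $(k+1)^{-1/2}$ times

$$
M=\begin{pmatrix}0&0&sI\\0&0&I\\sI&I&sG^{-1}\end{pmatrix},\qquad M'=\begin{pmatrix}sG&0&sI\\0&0&0\\sI&0&sG^{-1}\end{pmatrix}.
$$

Since $G$ is supported on treated cells, the untreated distance is $\sqrt2$. Also $D\sim s\gamma^{k+1}=s^{3-2/(k+2)}$.

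In $M$, the treated rows are $s$ times the first control group. In $M'$, they are $G$ times the second control group. The columns satisfy the corresponding relations, so (F1) applies to both.

Fix $j\le l\le t$. In $M'$, row $j$ equals $\gamma^{l-j+1}$ times treated row $l+1$ (absent if $l=k$), plus a combination of controls with coefficients at most $\gamma^{l-j+1}$. Likewise, column $t$ is a combination of periods before $l$ with coefficients at most $\gamma^{t-l+1}$. The product of these bounds is at most $\gamma^{k+2}=s^2$. In $M$, both bounds are $s$.

Apply (F2) and (3.1) to the subpanel of cohorts $\ge j$ and periods $\le t$. In both models, the oracle error at every treated cell is $\lesssim s^2$. Take $s^2\sim\bar S$. ∎

### A.4 Two matrix lemmas

The first lemma follows from block inversion; for related results on partial triangular matrices, see Rodman and Woerdeman (1995). The second is a perturbation bound of the kind in Wedin (1973).

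**Lemma A.1.** *Let $F$ have more than $r$ rows and columns, and a leading $r\times r$ block $\Sigma$ with $\sigma_r(\Sigma)\ge\sigma>0$. Let $U$ be an orthonormal basis of the vectors orthogonal to the first $r$ columns of $F$, and $V$ one of the vectors orthogonal to its first $r$ rows. Put $Z=U^\top FV$. If either $\sigma_{r+1}(F)$ or $\|Z\|_{op}$ is below $\sigma/2$, then the other is at most twice as large.*

*Proof.* Pad $F$ with zeros so that it is $d\times d$. By continuity in the lower right block, we may assume it is invertible. Block inversion gives $F^{-1}=\operatorname{diag}(\Sigma^{-1},0)+VZ^{-1}U^\top$. Weyl's inequality for the $(d-r)$-th singular value yields $\big|\sigma_{r+1}(F)^{-1}-\|Z\|_{op}^{-1}\big|\le1/\sigma$. ∎

**Lemma A.2.** *Let $\tilde X$ have rank $r$, and let $\tilde\omega$ be the minimum-norm solution of $\tilde X^\top\tilde\omega=\tilde x$. Suppose $\|X-\tilde X\|+\|x-\tilde x\|\lesssim\rho$ and $\sigma_r(X),\sigma_r(\tilde X)\gtrsim\sigma$. Let $\omega$ lie in the span of the top $r$ left singular vectors of $X$, with $\|X^\top\omega-x\|\lesssim\rho(1+\|\omega\|)$. Then*

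$$
\|\tilde X^\top(\omega-\tilde\omega)\|\lesssim\rho(1+\|\omega\|),\qquad\|\omega-\tilde\omega\|\lesssim\rho(1+\|\omega\|)/\sigma.
$$

*Proof.* The first bound is the triangle inequality. It controls the component of $\omega-\tilde\omega$ in the column space of $\tilde X$. Write $\omega=Xw$ with $\|w\|\lesssim\|\omega\|/\sigma$. The orthogonal component of $\omega-\tilde\omega$ equals that of $(X-\tilde X)w$, whose norm is $\lesssim\rho\|\omega\|/\sigma$. ∎

### A.5 Sequential SDiD

The next lemma requires no bound on any oracle weight.

**Lemma A.3.** *Let $M$ satisfy Assumption 2.2, and let $\eta^4/\tilde\sigma^3\ll\rho\ll\eta$. For large $n$, the following hold uniformly over data within $\rho$ of $M$ on the untreated cells.*

1. *There is a matrix $\tilde M$ of the form (2.1), with at most $r$ factors, such that $\|\hat Y-\tilde M\|\lesssim\rho$.*
2. *If $\tilde M$ satisfies Assumption 2.2 with $r$ factors, then its vectors $\bar u_j,\bar v_t$ from Section A.1 satisfy $\bar u_j^\top\hat Y\bar v_t=o(\rho)$ for all $j\le t$.*

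*Proof.* The hypotheses imply $\rho\ll\eta\ll\tilde\sigma$.

*Part 1.* We show by induction on $t-j$ that

$$
\sigma_{r+1}\big(\hat Y;\{\ge j\}\times\{\le t\}\big)\lesssim\rho.
$$

For $t=j-1$ the rectangle is untreated, so the claim holds.

Let $j\le t$. The imputation rule commutes with adding row and column effects. We may therefore center the rectangle so that $X$ has zero row and column means and $x,y$ have mean zero. This centering and full demeaning are bounded linear images of each other, so their singular values agree up to constants. In the singular vector coordinates of $X$, the completed rectangle is

$$
F=\begin{pmatrix}\Sigma_1&0&y_1\\0&\Sigma_2&y_2\\x_1^\top&x_2^\top&z\end{pmatrix},
$$

where $\Sigma_1$ holds the top $r$ singular values. These are at least $\tilde\sigma-\rho$, because the cells of $X$ include $R_j$.

Put $\omega_1=\Sigma_1^{-1}x_1$ and $\lambda_1=\Sigma_1^{-1}y_1$. Let $A_*^2=1+\|\omega_1\|^2$, $B_*^2=1+\|\lambda_1\|^2$ and $\zeta=z-x_1^\top\Sigma_1^{-1}y_1$. The matrix in Lemma A.1 is

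$$
Z=\begin{pmatrix}\Sigma_2&y_2/B_*\\x_2^\top/A_*&\zeta/(A_*B_*)\end{pmatrix}.
$$

Apply the induction hypothesis and Lemma A.1 to $F$ without its last row, and then to $F$ without its last column. This gives

$$
\|\Sigma_2\|\lesssim\rho,\qquad\|y_2\|\lesssim\rho B_*,\qquad\|x_2\|\lesssim\rho A_*.
$$

After centering, each SDiD weight vector is the uniform vector plus an ordinary ridge solution. Hence $z=\sum_i\phi(d_i)x(i)y(i)$ in these coordinates, where the $d_i$ are the singular values of $X$, $\phi(0)=0$, and

$$
\phi(d)=\frac1d\left(1-\frac{\eta^2/\pi}{d^2+\eta^2/\pi}\cdot\frac{\eta^2}{d^2+\eta^2}\right).
$$

We have $|\phi(d)-1/d|\lesssim\eta^4/d^5$ and $0\le\phi(d)\lesssim d/\eta^2$. Use the first bound on $\Sigma_1$ and the second on $\Sigma_2$ to get

$$
|\zeta|\lesssim A_*B_*\left(\frac{\eta^4}{\tilde\sigma^3}+\frac{\rho^3}{\eta^2}\right)=o(\rho A_*B_*). \tag{A.4}
$$

So $\|Z\|\lesssim\rho$, and Lemma A.1 completes the induction. At $(j,t)=(0,k)$, truncate the demeaned panel at rank $r$ and restore the means to obtain $\tilde M$.

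*Part 2.* Let $\omega$ and $\lambda$ have coordinates $(\omega_1,0)$ and $(\lambda_1,0)$. Let $u$ be the contrast that equals one at cohort $j$ and equals minus the sum of the uniform weights and $\omega$ on later cohorts. Define $v$ from $\lambda$ in the same way. Then $\|u\|\sim A_*$, $\|v\|\sim B_*$ and $u^\top\hat Yv=\zeta$.

Center $\tilde M$ in the same way, obtaining blocks $\tilde X,\tilde x,\tilde y$. Define $\tilde u,\tilde v$ as above, using the minimum-norm solutions of $\tilde X^\top\tilde\omega=\tilde x$ and $\tilde X\tilde\lambda=\tilde y$. These contrasts are proportional to $\bar u_j$ and $\bar v_t$.

Since $\|X^\top\omega-x\|=\|x_2\|\lesssim\rho A_*$, Lemma A.2 applies, and likewise for $\lambda$. It gives $\|u-\tilde u\|=o(A_*)$, $\|v-\tilde v\|=o(B_*)$ and

$$
u^\top\tilde Mv=(u-\tilde u)^\top\tilde M(v-\tilde v)=(\omega-\tilde\omega)^\top\tilde X(\lambda-\tilde\lambda)=O(\rho^2A_*B_*/\tilde\sigma).
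$$

Together with (A.4), this yields

$$
\tilde u^\top\hat Y\tilde v=\tilde u^\top(\hat Y-\tilde M)\tilde v=u^\top(\hat Y-\tilde M)v+o(\rho A_*B_*)=o(\rho A_*B_*).
$$

Divide by $\|\tilde u\|\|\tilde v\|\sim A_*B_*$. ∎

**Proof of Theorem 3.2.**

*Part 1.* Fix $C$, put $\rho=Cn^{-1/2}$, and work on the event $\|E\|\le\rho$. By (2.2), Lemma A.3 applies. The matrix $\tilde M$ is within $O(\rho)$ of $M$ on the untreated cells. Since $\sigma_c\gg\rho$, it satisfies Assumption 2.2 with $r$ factors. Let $\tilde{\mathbf u},\tilde{\mathbf v}$ be its oracle paths and $\tilde W$ its oracle weights.

The contrast $u_l$ is determined by the minimum-norm balancing problem on $\{j>l\}\times\{t<0\}$, where the $r$-th singular value is at least $\sigma_c$. Lemma A.2 gives $\|\tilde u_l-u_l\|\lesssim\rho S/\sigma_c=o(1)$. In the same way, $\|\tilde v_l-v_l\|=o(1)$. In particular, $\tilde W$ is bounded.

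The matrix $Y-\hat Y$ is supported on treated cells, so $\hat\tau^{SSDiD}=\langle\tilde W,Y-\hat Y\rangle$. By (A.1) and part 2 of Lemma A.3, $\langle\tilde W,\hat Y\rangle=o(\rho)$. The imbalances $I_l(\tilde{\mathbf u})$ and $I_l(\mathbf v)$ are $O(\rho)$, so (A.2) gives $\langle\tilde W,Y\rangle=\hat\tau^{OLS}+o(\rho)$. The event has probability arbitrarily close to one for large $C$, which proves part 1.

*Part 2.* Center the loadings at their control mean and the factors at their pre-period mean. Stack them as the rows of $\Theta$ and $\Psi$, with submatrices $\Theta_c$ and $\Psi_c$ for controls and pre-periods. All four have full column rank, so their pseudo-inverses satisfy

$$
(\Theta_c\Psi_c^\top)^+=(\Theta\Psi_c^\top)^+\,\Theta\Psi^\top\,(\Theta_c\Psi^\top)^+.
$$

The demeaned blocks on $R_0$ and $R_k$ are projections of $\Theta\Psi_c^\top$ and $\Theta_c\Psi^\top$. Hence the two outer factors have operator norm at most $1/\tilde\sigma$. The middle factor is bounded, so $1/\sigma_c\lesssim1/\tilde\sigma^2$.

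*Part 3.* Let $\theta_1=\psi_0=1$, $\theta_{c_1}=\psi_{p_1}=n^{-1/4}$ and $\theta_0\in\{0,n^{-1/4}\}$, with all other terms in $M$ equal to zero. By (F1)–(F3), both models satisfy Assumption 2.2, $S\lesssim1$ and $\tilde\sigma\gtrsim n^{-1/4}$. The entries on $R_0$ are at most $n^{-1/4}$, so $\tilde\sigma\sim n^{-1/4}$.

Choose the treatment effects so that the treated means agree. The models then differ only at $(0,p_1)$, by $n^{-1/2}$, so they are contiguous. The two oracles put weights $u_k(c_1)=0$ and $u_k(c_1)=-1$ on cell $(c_1,k)$. Their difference is therefore Gaussian with variance at least $1/n$. If one estimator were equivalent to each oracle in its own model, contiguity would make this difference $o_p(n^{-1/2})$, a contradiction. ∎

**Proof of Theorem 3.3.** Write $\varepsilon=n^{-1/2}$ and $\Lambda=\varepsilon/\sigma^2$. Then $\Lambda\to\infty$ and $\varepsilon/\sigma\to0$. For $0\le j\le k$, let $\mathcal K_j\subset R_j$ have rows $(c_1,\dots,c_j,j+1,\dots,k)$ and columns $(0,\dots,j-1,p_{j+1},\dots,p_k)$.

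In model (3.2), $M=\sigma I$ on each $\mathcal K_j$, and the entries on $R_0$ are at most $\sigma$. So $\tilde\sigma\sim\sigma$. The block $(c_1,\dots,c_k)\times(p_1,\dots,p_k)$ is $\sigma^2I$, so Assumption 2.2 holds. Row $0$ and column $k$ vanish, so $S\lesssim1$.

*Step 1: a nearby model.* Let $H=\sum_{i<k}e_ie_{i+1}^\top$ and $L=\sigma^2I-\varepsilon H$. On rows $(0;\,1,\dots,k;\,c_1,\dots,c_k)$ and columns $(p_1,\dots,p_k;\,0,\dots,k-1;\,k)$, define

$$
M'=\begin{pmatrix}\varepsilon e_1^\top\\\sigma I\\L\end{pmatrix}L^{-1}\begin{pmatrix}L&\sigma I&\varepsilon e_k\end{pmatrix}.
$$

Its middle block $\sigma^2L^{-1}=(I-\Lambda H)^{-1}$ is upper triangular with unit diagonal, so it agrees with $M$ on untreated cells. Overall, $M'$ differs from $M$ in $k+1$ untreated cells, each by $\varepsilon$. It has $k$ factors, satisfies Assumption 2.2, and has strength of order $\sigma$.

Fix a small $\xi>0$. Consider the event that $|E_{0k}|\le\varepsilon$ and that $Y$ is within $\xi\varepsilon$ of $M'$ on the untreated cells. Its probability under (3.2) is positive and does not depend on $n$. We work on this event with $n$ large. Constants below do not depend on $\xi$.

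*Step 2: an exact rank constraint.* Apply Lemma A.3 to $M'$ with $\rho=\xi\varepsilon$, and put

$$
N_{jt}=\tilde M_{jt}-\tilde M_{jp_0}-\tilde M_{c_0t}+\tilde M_{c_0p_0}.
$$

Then $\operatorname{rank}N\le k$. Row $c_0$ and column $p_0$ are untreated and vanish in $M'$. So $N=\hat Y+O(\xi\varepsilon)$ everywhere, and $N=M'+O(\xi\varepsilon)$ on untreated cells.

Write $m_j=N_{jk}$, and let $K_j$ be the restriction of $N$ to $\mathcal K_j$. Let $x_j^\top$ be row $j$ of $N$ on the columns of $\mathcal K_j$. Since $K_j=\sigma I+O(\varepsilon)$ is invertible, the rank constraint gives

$$
m_j=x_j^\top K_j^{-1}\,(N_{c_1k},\dots,N_{c_jk},m_{j+1},\dots,m_k)^\top. \tag{A.5}
$$

Here $N_{c_ik}=\varepsilon\mathbf 1\{i=k\}+O(\xi\varepsilon)$.

*Step 3: the cascade.* Set $e_{k+1}=0$. For $1\le j\le k$,

$$
K_j=\sigma I-\varepsilon e_je_{j+1}^\top+O(\xi\varepsilon),\qquad x_j=e_j+O(\xi\varepsilon).
$$

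Once $\varepsilon/\sigma\le\xi$, a Neumann series gives

$$
x_j^\top K_j^{-1}=\sigma^{-1}e_j^\top+\Lambda e_{j+1}^\top+O(\xi\Lambda).
$$

Substitute this in (A.5) and use $\Lambda\varepsilon\ll\varepsilon/\sigma$. We get $m_k=(\varepsilon/\sigma)(1+O(\xi))$ and, for $1\le j<k$,

$$
m_j=\Lambda m_{j+1}+O\Big(\xi\Lambda\max_{i>j}|m_i|\Big)+O(\xi\varepsilon/\sigma).
$$

By downward induction, $m_j=(\varepsilon/\sigma)\Lambda^{k-j}(1+O(\xi))$ for $1\le j\le k$.

For $j=0$ we have $K_0=\sigma I+O(\xi\varepsilon)$ and $x_0=\varepsilon e_1+O(\xi\varepsilon)$. So (A.5) gives

$$
m_0=(\varepsilon/\sigma)^2\Lambda^{k-1}(1+O(\xi))=\varepsilon\Lambda^k(1+O(\xi)).
$$

Since $M_{0k}=0$, we have $\hat\tau^{SSDiD}-\tau=E_{0k}-\hat Y_{0k}=-m_0+O(\varepsilon)$. For small $\xi$ and large $n$, its absolute value is at least $\varepsilon\Lambda^k/2$.

For Remark 3.1, note that on the same event a least-squares fit with $k$ factors has residual norm at most $\xi\varepsilon$ on the untreated cells, because $M'$ is a candidate. Steps 2 and 3 then apply with that fit as $\tilde M$. ∎
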